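\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\loss}{\mathrm{loss}}

\begin{document}

\title{How close to unbeatable can a decision rule be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A player repeatedly faces a fully informed opponent in a symmetric two-player game that he does not know. He observes actions and exact realized payoffs. Duersch, Oechssler, and Schipper showed that tit-for-tat keeps his total payoff deficit within the largest one-period difference $M$ precisely in exact potential games. We determine, up to constant factors, the smallest expected deficit that any rule can guarantee beyond this class. Over games with $n$ actions whose payoff differences sum to at most $\kappa\leq 3M$ around every three-cycle, it is of order $M+\kappa n^{2}$. A randomized extension of imitation attains this order without knowing the parameters. For a known horizon $T\geq n^{7}$, with $M=1$ and arbitrary cycles, the optimal order is $n^{3/2}\sqrt{\min\{n,\ln T\}}$, whereas rules that never experiment can guarantee no better than order $n^{2}$. For games on $[0,1]^{d}$ with payoff differences in the unit H\"{o}lder ball of order $\alpha$, a uniform finite guarantee exists if $\alpha>2d$ and does not exist if $\alpha<2d$.\newline

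\noindent \textbf{JEL-Classifications: } C72, C73, D83.
\end{abstract}

\newpage

\section{Introduction}

Imitation can protect a player who knows nothing about a game against an opponent who knows everything. Duersch, Oechssler, and Schipper (2014) make this precise for symmetric two-player games. They call a rule \emph{essentially unbeatable} if no opponent can ever get ahead of it by more than the largest payoff difference of a single period, and they prove that tit-for-tat has this property if and only if the game has an exact potential. In every other game tit-for-tat loses without bound. They close by asking whether other behavioral rules can do as well as imitation.

This paper studies the best that \emph{any} rule can do with the information of an imitator, namely past actions and exact realized payoffs. The rule may remember everything, randomize, and experiment. Its loss is the expected total by which the opponent's payoff exceeds its own, and we evaluate this loss in the worst game of a given class.

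Rock-paper-scissors shows what is at stake. Let the winner of a period earn one unit more than the loser. An imitator who starts with rock is beaten by paper, copies paper, is beaten by scissors, and so on forever. Now give him a memory and let him reason along chains. After two defeats he has seen that paper beats rock and that scissors beats paper. He infers that scissors beats rock and plays scissors, as an imitator would. The third defeat corrects the inference. From then on he mixes evenly and loses nothing in expectation. We call this the \emph{chain rule}. In a large game there are many inferences to correct, and the question is how many of them the opponent can make him pay for.

Let $n$ be the number of actions, let $M$ bound the one-period payoff differences, and let $\kappa\leq 3M$ bound their sum around any cycle of three actions. Exact potential games are the case $\kappa=0$. Our first result is that the best guarantee valid for all horizons is of order
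\[
M+\kappa n^{2}.
\]
The chain rule attains this order. In exact potential games it is essentially unbeatable, and in no finite game can it be exploited without bound.

The main work is the lower bound. One would expect symmetry to make learning cheap: the opponent profits from her knowledge only by acting on it, and whatever she does can be copied. Indeed, a potential game has $n-1$ unknown payoff differences, and the imitator pays for just one. We show that in general this advantage is lost. There are symmetric games in which the opponent collects a constant amount for each of order $n^{2}$ unknown entries.

Our second result describes how long this takes. Let $M=1$, leave cycles unrestricted, and fix a known horizon $T\geq n^{7}$. The best guarantee is then of order
\[
n^{3/2}\sqrt{\min\{n,\ln T\}}.
\]
Against the best rule, the opponent needs exponentially many periods to collect order $n^{2}$. Against any rule that uses only its initial action and actions she has played, $n^{7}$ periods suffice. So imitation, suitably extended, is of optimal order against an infinitely patient opponent, while over horizons $T=n^{a}$ with fixed $a\geq 7$ experimentation improves on it by a factor of order $\sqrt{n/\ln n}$.

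Our third result concerns actions in $[0,1]^{d}$. A single rule has uniformly bounded loss over all games whose payoff differences lie in the unit H\"{o}lder ball of order $\alpha$ if $\alpha>2d$, and no rule does if $\alpha<2d$. We do not settle $\alpha=2d$.

Earlier work on unbeatable behavior asks in which games a given kind of rule succeeds. Duersch, Oechssler, and Schipper (2012) characterize the finite games in which imitate-if-better can be exploited without bound, and Ueda (2022, 2023) relates unbeatable rules to zero-determinant strategies. The criterion of bounded total loss in an unknown zero-sum game is due to Conitzer and Sandholm (2003), who give bounds for particular families of games. An upper bound of order $Mn^{2}$ follows from the familiar device of filling in unobserved payoffs and paying once for each (see Brafman and Tennenholtz, 2002), and we claim no novelty for it. To our knowledge, the matching lower bound for symmetric games, the dependence on $\kappa$, and the finite-horizon rate are new.

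Related papers give the learner less information. Feldman, Kalai, and Tennenholtz (2010) obtain a loss of $O(n\sqrt{T})$ in symmetric games without observing payoffs, and Ablin and Cohen (2025) extend this to Markov games. Bandit algorithms give $O(\sqrt{nT\ln n})$ without observing the opponent's actions (Auer et al., 2002). For noisy payoffs, O'Donoghue, Lattimore, and Osband (2021), Maiti, Jamieson, and Ratliff (2025), and Ito et al.\ (2026) bound the shortfall from maximin payoffs, and Zhang (2026) obtains $O(\ln^{2}T)$ in every finite zero-sum game, with a constant that depends on the game. Lower bounds that rest on noisy or hidden payoffs do not apply here, since one observation reveals an entry for good.

Section~\ref{model} sets up the model, and Section~\ref{cycles} defines the chain rule. Section~\ref{results} contains the theorems and some applications. The games behind the lower bounds are constructed in Section~\ref{hard}. Section~\ref{discussion} concludes.

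\section{Model\label{model}}

In a symmetric two-player game $(X,\pi)$, a player who chooses $x$ against $y$ receives $\pi(x,y)$. The set $X$ is finite, except where we take $X=[0,1]^{d}$. The relative payoff is
\[
\Delta(x,y)=\pi(x,y)-\pi(y,x)=-\Delta(y,x).
\]
Functions of actions are extended linearly to mixed actions and other weight vectors. By the minimax theorem, every finite skew-symmetric matrix $\Delta$ has an \emph{optimal} mixed action $p$, one with $\Delta(x,p)\leq 0$ for all $x$.

In periods $t=0,1,\ldots$ the opponent (she) chooses $x_{t}$ and the learner (he) chooses $y_{t}$, independently given the past. He knows $X$ but not $\pi$. After each period he observes $x_{t}$ and both payoffs. A \emph{decision rule} $\sigma$ determines his mixed action from these observations and his own past random draws. She knows $\pi$ and $\sigma$ and observes past actions.

\begin{defin}[Loss]
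The loss of $\sigma$ over $T$ periods is
\[
\loss_{T}(\sigma,\pi)=\sup\ \E\sum_{t=0}^{T-1}\Delta(x_{t},y_{t}),
\]
where the supremum is over the opponent's strategies. Let $\loss_{\infty}=\sup_{T}\loss_{T}$. For $T\leq\infty$, the best guarantee in a class of games $\mathcal{G}$ is
\[
V_{T}(\mathcal{G})=\inf_{\sigma}\sup_{\pi\in\mathcal{G}}\loss_{T}(\sigma,\pi).
\]
\end{defin}

Randomization is needed, since a deterministic rule can be beaten in every period of rock-paper-scissors. The rules we construct use payoffs only through $\Delta(x_{t},y_{t})$. Our lower bounds use the zero-sum games $\pi=\Delta/2$, in which the two payoffs reveal nothing beyond their difference.

\begin{defin}[Imitative rule]
A rule is imitative if $y_{t}\in S_{t}=\{y_{0},x_{0},\ldots,x_{t-1}\}$ for all $t$. The initial action $y_{0}$ may be random.
\end{defin}

This class contains tit-for-tat and all the imitation rules of Duersch, Oechssler, and Schipper (2014). It allows unlimited memory and excludes only experiments with actions that nobody has used.

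\section{Cycles and chains\label{cycles}}

For a game with relative payoff $\Delta$, let
\[
M(\Delta)=\max_{x,y}\Delta(x,y),\qquad
\kappa(\Delta)=\max_{x,y,z}\,[\Delta(x,y)+\Delta(y,z)+\Delta(z,x)].
\]
Then $0\leq\kappa(\Delta)\leq 3M(\Delta)$. We have $\kappa(\Delta)=0$ if and only if $\Delta(x,y)=f(x)-f(y)$ for some function $f$. This is equivalent to the existence of an exact potential in the sense of Monderer and Shapley (1996); see Duersch, Oechssler, and Schipper (2014, Remark 1).

Let $\mathcal{G}(n,M,\kappa)$ be the class of games on a fixed set of $n$ actions with $M(\Delta)\leq M$ and $\kappa(\Delta)\leq\kappa$. Write $\mathcal{G}(n)=\mathcal{G}(n,1,3)$ for the class of all $n$-action games with $|\Delta|\leq 1$.

Reversing a cycle changes the sign of its sum, so $|\Delta(x,z)-\Delta(x,y)-\Delta(y,z)|\leq\kappa(\Delta)$. By induction, for any actions $z_{0},\ldots,z_{D}$ with $D\geq 1$,
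\begin{equation}
\Big|\Delta(z_{0},z_{D})-\sum_{i=1}^{D}\Delta(z_{i-1},z_{i})\Big|\leq (D-1)\kappa(\Delta). \label{chain}
\end{equation}

The \emph{observation graph} in period $t$ has vertex set $S_{t}$ and an edge $\{x_{s},y_{s}\}$ for each $s<t$ with $x_{s}\neq y_{s}$. Under an imitative rule it is connected. The learner knows $\Delta$ on its edges.

\begin{defin}[Chain rule]
Start with any $y_{0}$. In period $t$, select for each unordered pair $x,y\in S_{t}$ a shortest path $x=z_{0},\ldots,z_{D}=y$ in the observation graph, and set
\[
\widehat{\Delta}_{t}(x,y)=-\widehat{\Delta}_{t}(y,x)=\sum_{i=1}^{D}\Delta(z_{i-1},z_{i}).
\]
Draw $y_{t}$ from an optimal mixed action of $(S_{t},\widehat{\Delta}_{t})$.
\end{defin}

Solving the game restricted to the actions found so far is the idea of the double oracle method (McMahan, Gordon, and Blum, 2003). Here the restricted game must itself be estimated. If $\kappa(\Delta)=0$, the estimates are exact and the rule plays a maximizer of $f$ in $S_{t}$. It then imitates the best action seen so far.

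\section{Results\label{results}}

\begin{theo}
\label{main} There is an absolute constant $\gamma>0$ such that for all $n\geq 2$ and $0\leq\kappa\leq 3M$,
\[
\gamma\,(M+\kappa n^{2})\leq V_{\infty}(\mathcal{G}(n,M,\kappa))\leq M+\tfrac{5}{2}\kappa n^{2}.
\]
The chain rule guarantees the upper bound.
\end{theo}

\noindent \textsc{Proof. } The upper bound is Proposition~\ref{chainrule} below. For the lower bound, draw $x^{*}$ uniformly from $X$, let $\Delta(x,y)=M(\one_{x=x^{*}}-\one_{y=x^{*}})$, and let the opponent always play $x^{*}$. She never loses, and in the first period she expects to gain $M(1-1/n)$. Hence
\begin{equation}
V_{T}(\mathcal{G}(n,M,0))\geq M/2\quad\mbox{for all }T\geq 1. \label{first}
\end{equation}
Multiplying a game in $\mathcal{G}(n)$ by $\kappa/3$ gives a game in $\mathcal{G}(n,M,\kappa)$. So Theorem~\ref{finite} below, with $T$ large, gives a lower bound proportional to $\kappa n^{2}$. The average of the two bounds proves the claim.\hfill $\Box$

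\begin{prop}
\label{chainrule} In every game with $n$ actions, the chain rule satisfies
\[
\loss_{\infty}\leq M(\Delta)+\tfrac{5}{2}\,n(n-1)\kappa(\Delta).
\]
In exact potential games, $\sum_{t<T}\Delta(x_{t},y_{t})\leq M(\Delta)$ for all $T$ with probability one.
\end{prop}

\noindent \textsc{Proof. } Write $M=M(\Delta)$ and $\kappa=\kappa(\Delta)$, and fix $T$. Let $x_{t}'=x_{t}$ if $x_{t}\in S_{t}$. Otherwise let $x_{t}'$ be the element most recently added to $S_{t}$. Given the past, $x_{t}'$ is independent of $y_{t}$, so $\E\,\widehat{\Delta}_{t}(x_{t}',y_{t})\leq 0$. If $\kappa=0$, this holds without the expectation. It therefore suffices to bound the sum of the errors $\Delta(x_{t},y_{t})-\widehat{\Delta}_{t}(x_{t}',y_{t})$ along every path of play.

Consider first the periods with $x_{t}\notin S_{t}$. Let $z_{1},\ldots,z_{\nu}$ be her actions in these periods, and let $z_{0}=y_{0}$. When $z_{i}$ appears, $x_{t}'=z_{i-1}$ is within distance $i-1$ of $y_{t}$. By (\ref{chain}), the error is at most $\Delta(z_{i},z_{i-1})+(i-1)\kappa$. Using (\ref{chain}) once more, and $\nu\leq n-1$, these errors sum to at most
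\[
\Delta(z_{\nu},z_{0})+\nu\kappa+\tfrac{1}{2}\nu(\nu-1)\kappa\leq M+\tfrac{1}{2}n(n-1)\kappa .
\]

Now let $x_{t}\in S_{t}$, and let $D$ be its distance from $y_{t}$. The error is zero if $D\leq 1$ and at most $(D-1)\kappa$ otherwise. Let $H_{t}$ be the sum of the reciprocal distances over all unordered pairs of distinct vertices. It never decreases and never exceeds $n(n-1)/2$. Suppose $D\geq 2$. For $0\leq s<D$, a shortest path from $x_{t}$ to $y_{t}$ contains $s+1$ pairs at distance $D-s$. The new edge $\{x_{t},y_{t}\}$ brings each of them within distance $s+1$. Thus
\[
H_{t+1}-H_{t}\geq\sum_{0\leq s<D/2}\Big(1-\frac{s+1}{D-s}\Big)
\geq\sum_{0\leq s<D/2}\frac{D-2s-1}{D}=\frac{\lfloor D^{2}/4\rfloor}{D}\geq\frac{D-1}{4}.
\]
So the errors in these periods sum to at most $2n(n-1)\kappa$.\hfill $\Box$\newline

We turn to finite horizons. Here the rule may depend on $T$.

\begin{theo}
\label{finite} There is an absolute constant $\gamma>0$ such that for all $n\geq 2$ and $T\geq n^{7}$,
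\[
\gamma\, n^{3/2}\sqrt{\min\{n,\ln T\}}\leq V_{T}(\mathcal{G}(n))\leq 8\,n^{3/2}\sqrt{\min\{n,\ln T\}}.
\]
Moreover, every imitative rule has $\loss_{T}\geq\gamma n^{2}$ in some game of $\mathcal{G}(n)$.
\end{theo}

\noindent \textsc{Proof. } The upper bound follows from Proposition~\ref{chainrule} if $\ln T>n$, and from Proposition~\ref{experiment} below otherwise.

For $n<5760$, both lower bounds follow from (\ref{first}) if $\gamma$ is small. For larger $n$, apply Proposition~\ref{lower} in Section~\ref{hard} with
\[
m=\lfloor n/80\rfloor,\qquad L=\Big\lfloor\min\Big\{\frac{m}{72},\frac{\ln T}{8}\Big\}\Big\rfloor,\qquad r=\Big\lfloor\sqrt{\frac{m}{72L}}\Big\rfloor ,
\]
and divide all payoffs by 5. These are positive integers with $72r^{2}L\leq m$, and $n^{6}3^{L}\leq T^{6/7+(\ln 3)/8}\leq T$. The product $mrL$ is at least $\frac{1}{2}m\sqrt{mL/72}$, which has the required order. For imitative rules, apply the same proposition with $r=L=1$.\hfill $\Box$\newline

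The next rule uses exponential weights on the simplex, as in Cover (1991), and importance-weighted payoff estimates, as in Auer et al.\ (2002). Only the unpredicted part of the payoff is estimated; see Wei and Luo (2018) for this device. In addition, the rule discards mixed actions that are known to be exploitable.

\begin{prop}
\label{experiment} If $n,T\geq 2$ and $\ln T\leq n$, then $V_{T}(\mathcal{G}(n))\leq 5n^{3/2}\sqrt{\ln T}$.
\end{prop}

\noindent \textsc{Proof. } Let $P$ be the simplex of mixed actions, $\theta=1/T$, and $\eta=\sqrt{\ln T/(6n)}<1/2$. Call a pair of distinct actions \emph{new} in period $t$ if they have not yet met, in either order. Let $O_{t}=-1$ on new pairs and $O_{t}=\Delta$ elsewhere. Then $O_{t}\leq O_{t+1}\leq\Delta$. The convex sets
\[
K_{t}=\{p\in P: O_{t}(x,p)\leq\theta\mbox{ for all }x\}
\]
decrease in $t$. They all contain $P^{*}=(1-\theta)p^{*}+\theta P$, where $p^{*}$ is optimal for $\Delta$.

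Let $\mu_{t}$ be the probability measure on $K_{t}$ with density $\exp(-\eta\sum_{s<t}f_{s}(p))/Z_{t}$ relative to the uniform distribution on $P$. The affine functions $f_{s}$ are defined next. The learner draws $y_{t}$ from the mean $p_{t}$ of $\mu_{t}$, which has full support.

Let $\delta_{t}$ be the total weight that $p_{t}$ puts on actions forming a new pair with $x_{t}$. Then $\Delta(x_{t},p_{t})\leq O_{t}(x_{t},p_{t})+2\delta_{t}$. If the right side is nonpositive, set $f_{t}=0$. Otherwise set $f_{t}=u_{t}-h_{t}$, where
\[
u_{t}(p)=[\Delta(x_{t},y_{t})-O_{t}(x_{t},y_{t})]\frac{p(y_{t})}{p_{t}(y_{t})},\qquad h_{t}(p)=\theta-O_{t}(x_{t},p).
\]
In the second case, the expectation of $f_{t}(p)$ given the past and $x_{t}$ is $\Delta(x_{t},p)-\theta$. Which case occurs does not depend on $y_{t}$. So, with $\bar{p}$ the centroid of $P^{*}$,
\begin{equation}
\E f_{t}(p_{t})\geq\E\Delta(x_{t},y_{t})-\theta,\qquad \E f_{t}(\bar{p})\leq 0. \label{unbiased}
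\end{equation}

In the second case we also have $u_{t}\geq 0$ and $0\leq h_{t}\leq 2$ on $K_{t}$, and $h_{t}(p_{t})\leq\theta+2\delta_{t}$. The density of $\mu_{t}$ is log-concave, and hence so is that of each coordinate (Pr\'{e}kopa, 1973). A nonnegative random variable $Y$ with log-concave density satisfies $\E Y^{2}\leq 2(\E Y)^{2}$ (Karlin, Proschan, and Barlow, 1961). In both cases, therefore,
\[
\int f_{t}^{2}\,d\mu_{t}\leq 8\cdot\one[\{x_{t},y_{t}\}\mbox{ is new}]+2(\theta+2\delta_{t}).
\]
The indicator has conditional expectation $\delta_{t}$ and equals one at most $n(n-1)/2$ times. Hence $\E\sum_{t<T}\int f_{t}^{2}d\mu_{t}\leq 6n(n-1)+2$.

The set $P^{*}$ has uniform measure $\theta^{n-1}$. Jensen's inequality on $P^{*}$ gives the first inequality below. The bound $e^{z}\leq 1+z+z^{2}$ for $z\leq 1$, together with $K_{t+1}\subseteq K_{t}$, gives the second:
\[
-(n-1)\ln T-\eta\sum_{t<T}f_{t}(\bar{p})\leq\ln Z_{T}\leq\sum_{t<T}\Big(-\eta f_{t}(p_{t})+\eta^{2}\int f_{t}^{2}d\mu_{t}\Big).
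\]
Taking expectations and using (\ref{unbiased}),
\[
\loss_{T}\leq 1+\frac{(n-1)\ln T}{\eta}+\eta\,[6n(n-1)+2]\leq 2+2(n-1)\sqrt{6n\ln T},
\]
which is at most $5n^{3/2}\sqrt{\ln T}$.\hfill $\Box$\newline

The exponent 2 in Theorem~\ref{main} determines how much smoothness is needed on a continuum. For $\alpha>0$, let $s$ be the largest integer strictly below $\alpha$. Let $\mathcal{H}(d,\alpha)$ be the class of games on $X=[0,1]^{d}$ in which $\Delta$ and its partial derivatives up to order $s$ are bounded by 1 in absolute value, and those of order $s$ are H\"{o}lder continuous with exponent $\alpha-s$ and constant 1.

\begin{theo}
\label{smooth} $V_{\infty}(\mathcal{H}(d,\alpha))$ is finite if $\alpha>2d$ and infinite if $\alpha<2d$.
\end{theo}

The first half adapts the entropy potential that Doron-Arad, Mehalel, and Mossel (2026) use for online regression. The second half rests on our lower bound.\newline

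\noindent \textsc{Proof. } Let $\alpha>2d$. For a nonempty set $\mathcal{W}$ of functions, let $N(\mathcal{W},\xi)$ be the least number of sets of diameter at most $\xi$, in the supremum norm, that cover it. Put $\Phi(\mathcal{W})=\int_{0}^{\infty}\log_{2}N(\mathcal{W},\xi)\,d\xi$. Let $\mathcal{W}_{0}$ be the set of relative payoff functions in the class. By Kolmogorov and Tikhomirov (1959), $\log N(\mathcal{W}_{0},\xi)=O(\xi^{-2d/\alpha})$. Since $\mathcal{W}_{0}$ is bounded, $\Phi(\mathcal{W}_{0})<\infty$.

The learner maintains a set $\mathcal{W}_{t}$ that contains $\Delta$. Let $\theta_{t}=2^{-t}$. Choose a finite grid $X_{t}$ such that rounding the first argument to the grid changes no function in $\mathcal{W}_{0}$ by more than $\theta_{t}/2$. For $x,y\in X_{t}$ and an integer multiple $v$ of $\theta_{t}$, let
\[
\mathcal{W}_{t}(x,y,v)=\{g\in\mathcal{W}_{t}:|g(x,y)-v|\leq\theta_{t}\}.
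\]
Fix $x,y$. For the finitely many $v$ for which this set is nonempty, put $\phi(v)=\Phi(\mathcal{W}_{t})-\Phi(\mathcal{W}_{t}(x,y,v))\geq 0$. If $\xi<|v-v'|-2\theta_{t}$, no set of diameter at most $\xi$ meets the sets for both $v$ and $v'$. Then $N(\mathcal{W}_{t},\xi)$ is at least the sum of their covering numbers, and so at least twice the geometric mean. Integration gives
\[
\phi(v)+\phi(v')\geq 2(|v-v'|-2\theta_{t}).
\]
Thus the closed intervals with centers $v$ and radii $\theta_{t}+\phi(v)/2$ meet pairwise, and so have a common point. Let $\widehat{\Delta}_{t}(x,y)$ be the midpoint of their intersection. This matrix is skew-symmetric because $\mathcal{W}_{t}(y,x,-v)=\mathcal{W}_{t}(x,y,v)$.

The learner plays an optimal mixed action of $(X_{t},\widehat{\Delta}_{t})$. He then rounds $x_{t}$ to $x_{t}'\in X_{t}$, rounds $\Delta(x_{t},y_{t})$ to a nearest multiple $v_{t}$ of $\theta_{t}$, and sets $\mathcal{W}_{t+1}=\mathcal{W}_{t}(x_{t}',y_{t},v_{t})$. This set still contains $\Delta$, and
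\[
\Delta(x_{t},y_{t})\leq\widehat{\Delta}_{t}(x_{t}',y_{t})+\tfrac{3}{2}\theta_{t}+\tfrac{1}{2}[\Phi(\mathcal{W}_{t})-\Phi(\mathcal{W}_{t+1})].
\]
The first term has nonpositive expectation, so $\loss_{\infty}\leq 3+\Phi(\mathcal{W}_{0})/2$.

Now let $\alpha<2d$. Partition $X$ into $n=J^{d}$ equal cubes with centers $z_{i}$. Fix a smooth $\psi:\mathbb{R}^{d}\rightarrow[0,1]$ with $\psi(0)=1$ and support inside $(-\frac{1}{2},\frac{1}{2})^{d}$, and let $\psi_{i}(x)=\psi(J(x-z_{i}))$. For a game in $\mathcal{G}(n)$ with relative payoff $\Delta$, define
\[
\widetilde{\Delta}(x,y)=\beta J^{-\alpha}\Big[\sum_{i,j}\psi_{i}(x)\psi_{j}(y)\Delta(i,j)+\sum_{i}\psi_{i}(x)-\sum_{j}\psi_{j}(y)\Big].
\]
The bumps have disjoint supports, so the derivatives of order $a$ of the bracket are $O(J^{a})$. Hence the game $\widetilde{\Delta}/2$ lies in $\mathcal{H}(d,\alpha)$ for some $\beta>0$ that depends on neither $J$ nor $\Delta$. If $y$ is in cube $j$, then
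\[
\widetilde{\Delta}(z_{i},y)=\beta J^{-\alpha}[\psi_{j}(y)\Delta(i,j)+1-\psi_{j}(y)]\geq\beta J^{-\alpha}\Delta(i,j).
\]
Any rule for the smooth games induces a rule for the finite games. When it proposes $y$ in cube $j$, play $j$, observe $i$ and $\Delta(i,j)$, and report the action $z_{i}$ and the payoffs $\pm\widetilde{\Delta}(z_{i},y)/2$. The original rule loses at least $\beta J^{-\alpha}$ times as much as the induced one. By Theorem~\ref{main}, $V_{\infty}(\mathcal{H}(d,\alpha))\geq\beta\gamma J^{2d-\alpha}$ for every $J\geq 2$.\hfill $\Box$

\begin{ex}[Cournot Duopoly with Nearly Linear Demand]
\upshape Let $X$ consist of $n$ quantities in $[0,1]$, and let $\pi(x,y)=x[b-x-y+\tau(x+y)]-c(x)$, where the function $\tau$ satisfies $|\tau|\leq\delta$ and the cost function $c$ is arbitrary. Only the term $(x-y)\tau(x+y)$ of $\Delta$ contributes to cycles, so $\kappa(\Delta)\leq 2\delta$. Tit-for-tat loses without bound as soon as $\kappa(\Delta)>0$. The chain rule loses at most $M(\Delta)+5\delta n^{2}$.
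\end{ex}

\begin{ex}[Smooth Competition on an Interval]
\upshape Suppose a firm knows only that its duopoly is symmetric, that actions lie in a given compact interval, and that profits and their first three derivatives obey a given bound. After rescaling, Theorem~\ref{smooth} provides one rule with uniformly bounded loss in all such games. It does not matter whether the actions are prices, quantities, or contest efforts, and no concavity is needed. A bound on the first derivatives alone would not suffice.
\end{ex}

\section{Games that are costly to learn\label{hard}}

\begin{prop}
\label{lower} Let $m,r,L$ be positive integers with $72r^{2}L\leq m$, let $n\geq 80m$, and let $T\geq n^{6}3^{L}$. There are a random symmetric zero-sum game with $n$ actions and $|\Delta|\leq 5$, and a strategy of the informed opponent, such that against every decision rule
\[
\E\sum_{t<T}\Delta(x_{t},y_{t})\geq mrL/432.
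\]
If $r=L=1$ and the rule is imitative, this expectation is at least $m^{2}/18$.
\end{prop}

The idea is as follows. The opponent spends almost all her time on one mixture, the \emph{leader}. The learner can copy it, and tiny payoff margins push him to do so. Very rarely she attacks with an action that beats the leader by a constant. She then moves to the next leader and keeps using the attack at a tiny rate, which stops him from going back. The leaders run through pairs of actions like the digits of a counter, so there can be $m^{2}$ attacks. He could get ahead of her by discovering certain hidden actions, the \emph{keys}, but the search costs as much as it saves. In effect, he is made to solve a linear program one cut at a time. The use of actions as constraints and of probabilities as multipliers goes back to Dantzig (1951).

We first describe how keys are hidden. Put $k=72r^{2}$ and $\rho=1/(108r)$.

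\begin{defin}[Lock]
A lock consists of $N$ candidates, one of which is drawn uniformly to be the key. Given the key, each candidate independently receives a pattern in $\{-1,1\}^{k}$. The pattern is uniform among those with $k/2$ negative entries for the key, and among those with $k/2+r$ negative entries for every other candidate.
\end{defin}

The key's pattern has average $0$, and the others have average $-3\rho$. Consider an observer who reads entries of the patterns adaptively, possibly using independent randomness, and who may stop at any time. The first reading of an entry is a \emph{probe}. The \emph{alarm} rings once the posterior probability that some particular candidate is the key exceeds $1/3$. The next lemma is a version of the usual lower bound for bandits (Auer et al., 2002), for sampling without replacement.

\begin{lem}
\label{lock} Let $\nu$ be a positive integer, let $N\geq 36\nu$, and let $Q$ be the number of probes. Then
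\[
\Pr(\mathrm{alarm})\leq\tfrac{1}{4}+\Pr(Q>\nu r^{2})\leq\tfrac{1}{4}+\frac{\E Q}{\nu r^{2}}.
\]
\end{lem}

\noindent \textsc{Proof. } Stop the observer at the alarm or after $\nu r^{2}$ probes. If the alarm has rung, let him name a most likely candidate. He is then right with conditional probability above $1/3$. It thus suffices to show that he names the key with probability at most $1/12$.

Let $\mathbb{P}_{u}$ be the law given that $u$ is the key. Let $\mathbb{P}_{0}$ be the law when all patterns are drawn as for non-keys, with the observer stopping if he sees data impossible in a true lock. By exchangeability, we may generate the entries of pattern $u$ in the order in which they are probed, by sampling without replacement. Consider the first $r^{2}\leq k/4$ draws. Under $\mathbb{P}_{u}$, the conditional probability of $-1$ always lies in $[1/3,2/3]$. Under $\mathbb{P}_{0}$ it is larger by at most $r/(3k/4)=1/(54r)$. Each draw therefore contributes at most $\frac{9}{2}(54r)^{-2}$ to the Kullback--Leibler divergence, for a total of $1/648$. By Pinsker's inequality, the two sequences of $r^{2}$ draws can be coupled to agree with probability at least $35/36$. Using the same other patterns and the same randomness in both runs, we obtain
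\[
\mathbb{P}_{u}(\mbox{name }u)\leq\mathbb{P}_{0}(\mbox{name }u)+\mathbb{P}_{0}(u\mbox{ is probed more than }r^{2}\mbox{ times})+\tfrac{1}{36}.
\]
The average over $u$ is at most $1/N+\nu/N+1/36\leq 1/12$.\hfill $\Box$\newline

\noindent \textsc{Proof of Proposition~\ref{lower}. }

\medskip\noindent\emph{Step 1: The game.} There are three families of \emph{core} actions,
\[
A=\{a_{1},\ldots,a_{m}\},\qquad C=\{c_{1},\ldots,c_{m}\},\qquad G=G_{1}\cup\dots\cup G_{L},
\]
where the blocks $G_{\ell}$ are disjoint and have $k$ elements each. The \emph{rank} of $a_{i}$ is $i$, that of $c_{j}$ is $j$, and that of $g\in G_{\ell}$ is $\ell$. All other actions are \emph{test} actions. They include disjoint sets $U_{1},\ldots,U_{m}$ of size 36 and a further set $U$ of size $37m$. The following data are random.
\begin{itemize}
\item For each $i,j\leq m$, a fair sign $s_{ij}\in\{+,-\}$.
\item For each $j\leq m$ and $\ell\leq L$, a \emph{small lock} $(j,\ell)$ with candidates $U_{j}$.
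\item For $\ell=1,\ldots,L$ in turn, a \emph{large lock} $\ell$. Its candidates are the members of $U$ that are not keys of earlier large locks. There are at least $36m$ of them.
\end{itemize}
Apart from this last restriction, all draws are independent. We call $\ell$ the level of a lock. The pattern of candidate $z$ at level $\ell$ is regarded as a function $R_{z\ell}$ on $G_{\ell}$, extended by zero.

Each test action $z$ has a function $v_{z}$ on the core:
\[
\begin{array}{ll}
z=e: & v_{z}=\one_{C}+\one_{G}-2\cdot\one_{A},\\[3pt]
z=e_{g},\ g\in G_{\ell}: & v_{z}=\one_{g}-\frac{1}{k}\one_{G_{\ell}},\\[3pt]
z=b_{i}^{s},\ i\leq m,\ s\in\{+,-\}:\quad & v_{z}=\one_{a_{i}}-4\sum_{j:\,s_{ij}\neq s}\one_{c_{j}},\\[3pt]
z\in U_{j}: & v_{z}=\rho\one_{c_{j}}+\sum_{\ell}R_{z\ell},\\[3pt]
z\in U: & v_{z}=\sum_{\ell:\,z\text{ is a candidate at level }\ell}\,(\rho\one_{G_{\ell}}+R_{z\ell}).
\end{array}
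\]
We call the actions $b_{i}^{s}$ \emph{twins}. So far there are at most $79m+1$ actions. Add test actions with $v_{z}=0$ to reach $n$. Set
\begin{gather*}
W_{1}=12m,\qquad W_{2}=120m^{2}/\rho,\qquad \varepsilon=1/(40000\,m^{4}3^{L}),\\
\lambda_{A}=6,\qquad\lambda_{C}=5W_{1},\qquad\lambda_{G}=2W_{2}.
\end{gather*}
For a test action $z$ and a core action $h$, let
\[
\Delta(z,h)=-\Delta(h,z)=v_{z}(h)-\varepsilon .
\]
For core actions $h,h'$ in the same family $F\in\{A,C,G\}$, let
\[
\Delta(h,h')=\varepsilon\lambda_{F}\,\mathrm{sign}(\mathrm{rank}\,h'-\mathrm{rank}\,h).
\]
All other entries are zero. Since $\rho^{-2}=162k\leq 162m$, we have $\varepsilon\lambda_{F}\leq 1$ and $|\Delta|\leq 5$.

\medskip\noindent\emph{Step 2: Stages.} Initially all signs and locks are \emph{closed}. To \emph{open} one means to announce its entire content. The announcements serve only the analysis, and the learner's rule ignores them. A payoff reveals $s_{ij}$ when a twin $b_{i}^{s}$ meets $c_{j}$. It reveals one entry of a pattern when a candidate of a lock meets an action in the block of that lock's level. Given the open large locks, payoffs will reveal nothing else. From now on, only readings in closed locks count as probes.

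Play is \emph{active} while some large lock is closed. The \emph{stage} is then the triple $(\ell,j,i)$, where $\ell$ is the first closed large lock, $j$ is the first index with small lock $(j,\ell)$ closed, and $i$ is the first index with $s_{ij}$ closed. The opponent \emph{attacks} if she plays $b_{i}^{s_{ij}}$. After each active period we do the following, in order.
\begin{enumerate}
\item Open $s_{ij}$ if she attacked, and open any sign revealed by the payoff.
\item Open any lock whose alarm has rung.
\item For each $j'$ such that $s_{1j'},\ldots,s_{mj'}$ are all open, open the small locks $(j',\ell')$ for all $\ell'$.
\item While all small locks at the level of the first closed large lock are open, open that large lock.
\end{enumerate}
The last two operations ensure that the stage is well defined. Once play is no longer active, she uses an optimal mixed action of $\Delta$, so that her expected gain is nonnegative.

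\medskip\noindent\emph{Step 3: The opponent's strategy.} At stage $(\ell,j,i)$, the leader $q$ is the weight vector with weight 1 on $a_{i}$, weight 1 on $c_{j}$, and weight $1/k$ on each element of $G_{\ell}$.

If $R$ is a pattern on a block $G_{\ell'}$ with average $\bar{R}$, then
\[
R+\sum_{g\in G_{\ell'}}(1-R(g))\,v_{e_{g}}=\bar{R}\,\one_{G_{\ell'}}.
\]
Given a candidate with weight $\omega$, we say that we \emph{flatten} it on this block if we add weight $\omega(1-R(g))\in[0,2\omega]$ to each $e_{g}$. This replaces its pattern by the average. Define a weight vector $w$ on the test actions as follows.
\begin{itemize}
\item Put weight 2 on $e$, weight 6 on the attack $b_{i}^{s_{ij}}$, and weight 12 on $b_{i'}^{s_{i'j}}$ for each $i'<i$.
\item For each $j'<j$, put weight $2\lambda_{C}/\rho$ on the key of small lock $(j',\ell)$, and flatten it on $G_{\ell}$.
\item For each $\ell'<\ell$, put weight $2\lambda_{G}3^{\ell-1-\ell'}/\rho$ on the key of large lock $\ell'$, and flatten it on $G_{1},\ldots,G_{\ell'}$.
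\end{itemize}
The twins have total weight at most $W_{1}$, and the small keys at most $W_{2}$. All keys together have weight at most $\lambda_{G}3^{L-1}/\rho\leq 12960\,m^{3}3^{L}$. Flattening adds at most $2m$ times as much. So the total weight $|w|$ is at most $1/\varepsilon$. The opponent plays the mixed action
\[
(q+\varepsilon w)/Z,\qquad Z=3+\varepsilon|w|\in[3,4].
\]

Let $\mathcal{F}_{t}$ record play, payoffs, the learner's draws, and announcements before period $t$. Her mixed action is determined by $\mathcal{F}_{t}$, except for which of $b_{i}^{+},b_{i}^{-}$ is the attack. Thus her action is informative only when she attacks, and then only about the sign that is opened. No large lock after the current one can be probed, since she plays no later block and no member of $U$ other than earlier keys. The likelihood of the record therefore depends on the hidden data only through their agreement with the announcements and the probed entries. It follows that, given $\mathcal{F}_{t}$, each closed sign is fair. Likewise, each closed small lock and the current large lock have their prior distribution, on their known sets of candidates, conditioned on their own probed entries. In particular, each of their candidates is the key with probability at most $1/3$. Conditioning also on $y_{t}$ changes none of this.

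\medskip\noindent\emph{Step 4: The learner pays for what he learns.} Let $B_{t}$ be the number of signs opened and $Q_{t}$ the number of probes in an active period $t$. We claim that
\begin{equation}
\E[\Delta(x_{t},y_{t})\mid\mathcal{F}_{t},y_{t}]\geq\E[\tfrac{1}{6}B_{t}+\rho Q_{t}\mid\mathcal{F}_{t},y_{t}]. \label{price}
\end{equation}
An attack has probability $6\varepsilon/Z$, so it contributes $\varepsilon/Z$ to the right side.

Suppose first that $y_{t}=h$ is a core action. Put
\[
\Psi(h)=\Delta(q,h)/\varepsilon+\sum_{z}w_{z}v_{z}(h).
\]
Her expected gain is $\varepsilon(\Psi(h)-\varepsilon|w|)/Z\geq\varepsilon(\Psi(h)-1)/Z$. On a family $F$, the first term of $\Psi$ is $-\lambda_{F}$, $0$, or $\lambda_{F}$ according as the rank of $h$ is below, equal to, or above the leader's.

On $A$, the twins contribute $12$, $6$, and $0$ in these three cases, and $e$ contributes $-4$. So $\Psi=2$.

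On $C$, the small keys contribute $2\lambda_{C}$ at ranks below $j$ and zero elsewhere. The action $e$ contributes 2. The twins contribute zero at $c_{j}$ and at least $-4W_{1}$ elsewhere. So $\Psi(c_{j})=2$, and $\Psi\geq 2+\lambda_{C}-4W_{1}=2+W_{1}$ on the rest of $C$.

On $G$, a flattened large key has value $\rho$ on the block of its own level, $-2\rho$ on earlier blocks, and zero on later ones. On a block $G_{\ell'}$ with $\ell'<\ell$, the large keys together contribute
\[
2\lambda_{G}\Big(3^{\ell-1-\ell'}-2\sum_{\ell'<\ell''<\ell}3^{\ell-1-\ell''}\Big)=2\lambda_{G},
\]
and on the other blocks they contribute zero. The action $e$ contributes 2. The flattened small keys contribute zero on $G_{\ell}$ and at least $-W_{2}$ elsewhere. So $\Psi=2$ on $G_{\ell}$, and $\Psi\geq 2+\lambda_{G}-W_{2}=2+W_{2}$ on the rest of $G$.

Whatever the hidden data, her expected gain against $h$ is thus at least
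\[
\frac{\varepsilon}{Z}\Big(1+W_{1}\one[h\in C\setminus\{c_{j}\}]+W_{2}\one[h\in G\setminus G_{\ell}]\Big).
\]
The first term pays for the attack. Any other sign can be opened only if $h\in C\setminus\{c_{j}\}$ and she plays a twin, which has probability at most $\varepsilon W_{1}/Z$. A probe can occur only if $h\in G\setminus G_{\ell}$ and she plays a small key, which has probability at most $\varepsilon W_{2}/Z$. This proves (\ref{price}) for core actions.

Suppose next that $y_{t}=z$ is a test action. Given the hidden data, her expected gain is $(3\varepsilon-v_{z}(q))/Z$, and the term $3\varepsilon/Z$ pays for the attack. There are three cases.
\begin{itemize}
\item The action is a twin $b_{i'}^{s}$ with $s_{i'j}$ closed. The payoff reveals this sign with probability $1/Z$. The conditional expectation of $v_{z}(q)$ is at most $1-2=-1$.
\item The action is a candidate of a closed lock at level $\ell$. A probe has probability at most $1/Z$. We have $v_{z}(q)\leq\rho$ if $z$ is the key and $v_{z}(q)\leq-2\rho$ otherwise. So the conditional expectation of $v_{z}(q)$ is at most $\frac{1}{3}\rho-\frac{4}{3}\rho=-\rho$.
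\item In all other cases the payoff reveals nothing new, and $v_{z}(q)\leq 0$. Indeed, a twin $b_{i'}^{s}$ with $s_{i'j}$ open has $i'\neq i$, and a member of $U_{j'}$ with $(j',\ell)$ open has $j'\neq j$. For $e$, the actions $e_{g}$, the earlier large keys, and the added actions, $v_{z}(q)=0$.
\end{itemize}
This completes the proof of (\ref{price}). Let $B$ and $Q$ be the totals of $B_{t}$ and $Q_{t}$ over the active periods before $T$. Then
\begin{equation}
\E\sum_{t<T}\Delta(x_{t},y_{t})\geq\tfrac{1}{6}\E B+\rho\,\E Q. \label{total}
\end{equation}

\medskip\noindent\emph{Step 5: He learns a lot.} Each attack opens a sign, so there are at most $m^{2}$ attacks. An active period has an attack with probability at least $\varepsilon$. The expected number of active periods is therefore at most $m^{2}/\varepsilon\leq T/4$, and active play ends within $T$ periods with probability at least $3/4$.

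Suppose it has ended, and fix a level $\ell$. Either the alarm of large lock $\ell$ has rung, or for every $j$ the alarm of small lock $(j,\ell)$ has rung or all $m$ signs $s_{1j},\ldots,s_{mj}$ are open. Counting alarms within the first $T$ periods, we get
\begin{equation}
\frac{3}{4}\leq\Pr(\mbox{alarm of }\ell)+\frac{1}{m}\sum_{j=1}^{m}\Pr(\mbox{alarm of }(j,\ell))+\frac{\E B}{m^{2}}. \label{end}
\end{equation}

Until a given small lock is opened, the process depends on it only through its probes and on data independent of it. The same holds for a large lock, conditional on the earlier large locks. So Lemma~\ref{lock} applies, with $\nu=1$ for small locks and $\nu=m$ for large ones. Inserting it in (\ref{end}) and summing over $\ell$ gives
\[
\frac{L}{4}\leq\frac{\E Q}{mr^{2}}+\frac{L\,\E B}{m^{2}}.
\]
Multiply by $mr$ and use $rL\leq m$ and $1/r=108\rho$. This yields
\[
\frac{mrL}{4}\leq 108\rho\,\E Q+\E B\leq 108\big(\rho\,\E Q+\tfrac{1}{6}\E B\big),
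\]
and the first claim follows from (\ref{total}).

Finally, let $r=L=1$ and let the rule be imitative. Each candidate now belongs to a single lock, and during active play the opponent never uses a candidate of a closed lock. So every probe concerns the pattern of his initial action $y_{0}$. At most one small lock is probed, and the large lock receives at most $k=72\leq m$ probes. By Lemma~\ref{lock}, the alarm of the large lock has probability at most $1/4$. Then (\ref{end}) gives $\E B\geq m^{2}(1/2-1/m)\geq m^{2}/3$, and (\ref{total}) gives the second claim.\hfill $\Box$

\section{Discussion\label{discussion}}

The three-cycles that defeat tit-for-tat measure a difficulty that every decision rule faces. A guarantee of the order of one period's payoff difference is available in $\mathcal{G}(n,M,\kappa)$ exactly when $\kappa=O(M/n^{2})$. For large action sets this is a thin neighborhood of the exact potential games. Outside it, memory and randomization still keep the expected loss finite, but no rule improves on the guarantee of the chain rule by more than a constant factor against an infinitely patient opponent.

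These are statements about the worst game in a class. The games of Section~\ref{hard} are built for the purpose, we have not tried to optimize constants, and particular economic families may be much cheaper to learn. Likewise, the negative half of Theorem~\ref{smooth} excludes a uniform bound. It does not exhibit a single game with infinite loss. On the other hand, Proposition~\ref{lower} asks little of the opponent. Her strategy does not depend on the learner's rule, and it succeeds even if he knows both this strategy and the distribution of the game.

Two questions remain open: the best guarantee for horizons shorter than $n^{7}$, and the critical smoothness $\alpha=2d$. The second concerns games on an interval with bounded second derivatives.

\end{document}
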